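\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\dtv}{\mathrm d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\NC}{\mathrm{NC}^1}
\DeclareMathOperator*{\E}{\mathbf E}
\DeclareMathOperator*{\pr}{\mathbf{Pr}}
\DeclareMathOperator*{\Var}{\mathbf{Var}}

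\title{Cryptographic Hardness of Learning\\ Quadratic Transformations of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning a distribution on $\R^d$ obtained by applying an unknown quadratic map to a hidden Gaussian vector. A polynomial-time algorithm is known when the coefficients of the map are randomly perturbed. We prove that the worst case is intractable, even for improper learners. Assume that pseudorandom functions exist in $\NC$, as follows from the hardness of factoring Blum integers or from decisional Diffie--Hellman. Then no polynomial-time algorithm outputs a sampler within total variation distance $0.99$ of the target, or within Wasserstein distance $d^{1/2-\gamma}$ for any constant $\gamma>0$. This holds even if each coordinate is a quadratic form in at most $11$ variables with second moment at most one, with or without standard Gaussian noise added to the samples. Unconditionally, we prove a Statistical Query lower bound of $2^{d^{\Omega(1)}}$ for the same problem, and of $2^{\Omega(d)}$ for learning noiseless quadratic transformations in total variation. The main step is to show that, for every $F$ in $\NC$, some quadratic transformation reveals a random input--output pair of $F$ and essentially nothing else.
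\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the learnability of generative models that map a Gaussian seed through a simple function. Complexity questions of this kind go back to Kearns, Mansour, Ron, Rubinfeld, Schapire and Sellie~\cite{KMR94}, who showed that distributions generated by general Boolean circuits cannot be learned efficiently if pseudorandom functions exist. For continuous models, one would like to know how simple the generator can be before learning becomes hard. A linear generator produces a Gaussian, which is learned from its empirical mean and covariance. Our subject is the next case, that of degree two.

In this model, a sample has the form $f(g)+\sigma\xi$. Here $g\sim\cN(0,I_r)$ is a hidden seed, $f:\R^r\to\R^d$ is an unknown map with quadratic coordinates, and $\xi\sim\cN(0,I_d)$ is independent noise of known level $\sigma\ge0$. Thus $f$ is a network with one hidden layer and square activations. There are two natural goals. In \emph{parameter estimation}, one recovers $f$ up to a rotation of the seed. In \emph{distribution learning}, one outputs any hypothesis that is close to the target in total variation or Wasserstein distance.

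Chen, Li, Li and Zhang~\cite{CLLZ23} developed the algorithmic theory of such polynomial transformations. They gave a polynomial-time algorithm for quadratic transformations in a smoothed setting, where the coefficients are randomly perturbed and $d$ is large compared to $r$. They also showed that parameter estimation can require exponentially many samples in the worst case. That lower bound comes from different maps that generate nearly the same distribution, so it does not apply to distribution learning. In fact, when $\sigma=1$ and the coordinates of $f$ have bounded second moments, a net of the coefficients gives a total variation cover of size $2^{\poly(d,r)}$ at any fixed accuracy. Polynomially many samples then suffice by hypothesis selection~\cite{DL01}, and any obstacle must be computational.

Computational lower bounds are known for neighboring models. Under a cryptographic assumption, constant-depth ReLU generators can fool all efficient discriminators while being far from the target~\cite{CLLM22}. One-hidden-layer ReLU generators have super-polynomial Statistical Query (SQ) complexity~\cite{CLL22}. Gaussian mixtures are hard both for SQ algorithms~\cite{DKS17} and under lattice assumptions~\cite{BRST21,GVV22}. All these models have thresholds or discrete latent variables, which a quadratic map lacks. Moreover, degree two is often too weak for cryptography. Candidate quadratic generators over the reals have been broken by semidefinite programming~\cite{BHJKS19}, and perfectly private randomizing polynomials over finite fields need degree three for all but very special functions~\cite{IK00}. This leaves the following question:
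\begin{center}
\emph{Can every quadratic transformation of a Gaussian be learned in polynomial time,\\ if the learner may output an arbitrary generative model?}
\end{center}
We show that the answer is no under standard cryptographic assumptions, even for very weak notions of accuracy. Hence the transition from easy to hard occurs between degrees one and two, and the algorithm of~\cite{CLLZ23} has no worst-case counterpart, proper or improper.

\subsection{Our Results}\label{ssec:results}

\paragraph{Main Result}
We assume the existence of pseudorandom functions (PRFs) computable by formulas of logarithmic depth. Naor and Reingold~\cite{NR04} constructed these from the decisional Diffie--Hellman assumption and from the hardness of factoring Blum integers. Banerjee, Peikert and Rosen~\cite{BPR12} constructed them from Ring-LWE with a large modulus.

\begin{theorem}[Main Result, Informal]\label{thm:main-informal}
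Assume that PRFs exist in $\NC$, and fix $\gamma\in(0,1/2]$ and $\sigma\in[0,1]$. Consider the distributions $f(g)+\sigma\xi$ on $\R^d$ with seed dimension at most $d^\gamma$, where each coordinate of $f$ is a quadratic form in at most $11$ variables with second moment at most $1$. No $\poly(d)$-time algorithm learns a sampler for these distributions to total variation distance $0.99$, or to Wasserstein distance $d^{1/2-\gamma}$.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. The sampler may be any polynomial-size circuit, so the theorem covers proper learners as well as learners that output a deep network or a diffusion model. For total variation, it also covers learners that output a density evaluator. The Wasserstein exponent is optimal, since the point mass at the origin is within distance $\sqrt{2d}$ of every target. We are not aware of an earlier cryptographic hardness result for learning polynomial transformations of Gaussians of any constant degree.

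\paragraph{Unconditional SQ Lower Bounds}
In the SQ model~\cite{Kea98}, an algorithm has unlimited computation but sees the distribution only through approximate expectations.

\begin{definition}[STAT Oracle]
For a distribution $P$ on $\R^d$ and a tolerance $\tau>0$, the oracle $\mathrm{STAT}(\tau)$ takes a measurable function $\phi:\R^d\to[-1,1]$ and returns a number within $\tau$ of $\E_{z\sim P}[\phi(z)]$.
\end{definition}

\begin{theorem}[Exponential SQ Lower Bounds, Informal]\label{thm:sq-informal}
Every SQ algorithm for the problem of Theorem~\ref{thm:main-informal} needs $2^{d^{\Omega(1)}}$ queries or tolerance $2^{-d^{\Omega(1)}}$, however it represents its hypothesis. Learning noiseless quadratic transformations with $r=d$ in total variation needs $2^{\Omega(d)}$ queries or tolerance $2^{-\Omega(d)}$.
\end{theorem}

The two parts are Theorems~\ref{thm:sq} and~\ref{thm:linear}. The first has a small exponent of $d$, which we have not optimized. The second concerns a one-parameter family whose members can be identified exactly from two samples.

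\subsection{Overview of Techniques}\label{ssec:techniques}

If $F$ is a PRF, then no efficient algorithm learns a sampler for the pair $(x,F(x))$ with $x$ uniform, because such a sampler would predict $F$ at a new point~\cite{KMR94}. We therefore look for a quadratic transformation whose samples are equivalent to such pairs. It must be possible to decode $(x,F(x))$ from a sample, and to simulate a sample from $(x,F(x))$ alone. The simulation error has to be negligible, since the learner may draw any polynomial number of samples.

We start from two classical tools. By Barrington's theorem~\cite{Bar89}, a function in $\NC$ is a product of group elements $C_{j,x_{i(j)}}$, each selected by one input bit. By Kilian's randomization~\cite{Kil88}, multiplying neighboring factors by cancelling random masks hides everything except the product. We take the group to be the unit quaternions. The direction of a Gaussian vector $X_j\in\R^4$ is then a uniform mask, and a masked factor
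\[
\overline{X}_{j-1}\,C_{j,b}\,X_j
\]
is a quadratic function of the seed. The difficulty is the selection. We must reveal the factor with $b=x_{i(j)}$ and hide the other one. A polynomial cannot compute a bit from a Gaussian, and multiplying by any selector would raise the degree to three.

Our solution is to output both factors and let the input control the \emph{noise}. For a quadratic signal $Z$ and a visible Gaussian $h$, consider the quadratic outputs
\[
Z+A\,(h-\theta)\,W_\theta ,
\]
where the $W_\theta$ are fresh Gaussians and $\theta$ ranges over a grid of spacing $\Delta$ in an interval of positive numbers. If $h$ lies in the interval, then one of these outputs has noise level at most $A\Delta$. If $h$ is negative, then all of them together are equivalent to a single observation with noise level at least $A\sqrt\Delta$, up to a factor that depends only on the interval. Choosing $\Delta^{-1/2}\ll A\ll\Delta^{-1}$ gives a switch operated by the sign of $h$.

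A switch in the off position still leaks a noticeable amount of information. We therefore replace each factor by a path of many switches, with fresh masks between them. This is in the spirit of the amplification of oblivious transfer from noisy channels~\cite{CK88}. Each noisy edge erases its signal with constant probability, and a single erasure makes the whole path independent of $C_{j,b}$. The leakage thus becomes exponentially small.

To obtain homogeneous forms, we replace $h-\theta$ by $h-\theta h_0$ for another Gaussian $h_0$. This creates a new problem: with inverse-polynomial probability, $h$ and $h_0$ are both tiny, and then both paths are revealed. We add \emph{guard} edges to every path, which become noisy when $h_0$ is tiny.

The $2^{\Omega(d)}$ bound uses a separate and simpler construction. Inner products of consecutive vectors in the plane reveal the angles between them only up to sign. We hide a parameter in the signed sum of these angles.

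\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Learning Model}

\paragraph{Basic Notation}
We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, and $y\odot y'$ for the coordinatewise product. Total variation distance is $\dtv$. The Wasserstein distance $W_1(P,Q)$ is the minimum of $\E|z-z'|$ over couplings of $P$ and $Q$. Throughout, $\gamma\in(0,1/2]$ and $\sigma\in[0,1]$ are fixed rational constants.

\begin{definition}[Target Class and Accuracy]
The class $\cQ_d$ consists of the laws of $f(g)+\sigma\xi$, where $g\sim\cN(0,I_r)$ and $\xi\sim\cN(0,I_d)$ are independent, $r\le d^\gamma$, and each coordinate $f_a$ is a homogeneous quadratic polynomial in at most $11$ variables with $\E[f_a(g)^2]\le1$. A distribution $Q$ is \emph{close} to $P$ if $\dtv(P,Q)\le0.99$ or $W_1(P,Q)\le d^{1/2-\gamma}$.
\end{definition}

\paragraph{Hypotheses}
A \emph{sampler} for $Q$ is a randomized circuit whose output can be coupled with a draw from $Q$ so that the two are within distance $1$ with probability $1-o(1)$. An \emph{evaluator} for $Q$ is a circuit that computes a density of $Q$ up to a factor of $2$. The slack in these definitions accommodates finite precision. A polynomial-time algorithm reads polynomially many bits of each real input. Our reductions generate those bits up to exponentially small statistical error by standard Gaussian sampling, and we suppress this error.

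\begin{assumption}[PRFs in $\NC$]\label{ass:prf}
For every $n$ there is a distribution over functions $F:\bits^n\to\bits^{20}$, each coordinate of which has a fan-in-two formula of depth $O(\log n)$, such that no probabilistic polynomial-time oracle algorithm distinguishes $F$ from a uniformly random function with non-negligible advantage.
\end{assumption}

A PRF with one output bit and $n+5$ input bits gives such a family, by fixing five input bits in twenty different ways.

\subsection{Background on Quaternion Programs}

We identify the quaternions $\HH$ with $\R^4$. Conjugation satisfies $\overline{pq}=\bar q\,\bar p$ and $q\bar q=|q|^2$, the norm is multiplicative, and real numbers commute with all quaternions. Multiplication by a unit quaternion, on either side, is an orthogonal map. If $X\sim\cN(0,I_4)$, then $X/|X|$ is a uniform unit quaternion independent of $|X|$.

\begin{definition}[Quaternion Program]
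Let $i(j)\in[n]$ be the index congruent to $j$ modulo $n$. A \emph{program of length $m$} is an array $(C_{j,b})_{j\in[m],\,b\in\bits}$ of unit quaternions. It \emph{computes} $F:\bits^n\to\bits$ if
$C_{1,x_{i(1)}}C_{2,x_{i(2)}}\cdots C_{m,x_{i(m)}}=F(x)$ for all $x$.
\end{definition}

The next lemma is Barrington's theorem~\cite{Bar89}, essentially in the one-qubit form of Ambainis, Schulman and Vazirani~\cite{ASV06}. Appendix~\ref{app:barrington} contains a proof.

\begin{lemma}\label{lem:barrington}
A function with a depth-$D$ formula of NOT gates and fan-in-two AND and OR gates is computed by a program of length $m$, for every $m\ge2n4^D$.
\end{lemma}

\section{Main Result: Proof of Theorem~\ref{thm:main-informal}}\label{sec:main}

We now state the main theorem formally, together with its SQ counterpart.

\begin{theorem}[Cryptographic Hardness]\label{thm:main}
Under Assumption~\ref{ass:prf}, no $\poly(d)$-time algorithm, given samples from an arbitrary $P\in\cQ_d$, achieves either of the following with probability at least $2/3$:
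\begin{enumerate}[label=(\alph*)]
\item output a sampler for a distribution $Q$ that is close to $P$;
\item for $\sigma>0$, output an evaluator for a distribution $Q$ with $\dtv(P,Q)\le0.99$.
\end{enumerate}
\end{theorem}

\begin{theorem}[SQ Hardness]\label{thm:sq}
There is $c=c(\gamma)>0$ such that the following holds for all sufficiently large $d$. No algorithm that makes at most $2^{d^c}$ queries to $\mathrm{STAT}(2^{-d^c})$ outputs, for every $P\in\cQ_d$ and with probability at least $2/3$, a distribution close to $P$.
\end{theorem}

Both theorems follow from the next proposition, which we prove in Section~\ref{ssec:encoding}.

\begin{proposition}[Quadratic Encoding]\label{prop:encoding}
Let $n$ be sufficiently large, $n\le m\le\poly(n)$, and $d\ge(80mn)^{120/\gamma}$. There exist the following objects, which depend only on $(n,m,d,\sigma)$ and can be sampled or computed in time $\poly(d)$:
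\begin{itemize}
\item a random pair $(x,z)\in\bits^n\times\R^d$ with $x$ uniform;
\item diagonal sign matrices $R_y$, for $y\in\bits^{20}$, with $R_yR_{y'}=R_{y\odot y'}$;
\item a decoder $\Dec:\R^d\to(\bits^n\times\bits^{20})\cup\{\bot\}$.
\end{itemize}
For every $F:\bits^n\to\bits^{20}$ whose coordinates are computed by programs of length $m$, there is a distribution $P_F\in\cQ_d$ such that:
\begin{enumerate}[label=(\roman*)]
\item\label{it:sym} \emph{(Symmetry)} If $\Dec(w)=(x',y')$, then $\Dec(R_yw)=(x',y\odot y')$ for every $y$.
\item\label{it:sim} \emph{(Simulation)} The law $\widetilde P_F$ of $R_{F(x)}z$ satisfies $\dtv(P_F,\widetilde P_F)\le2^{-\Omega(n)}$. It has a density if $\sigma>0$.
\item\label{it:dec} \emph{(Decoding)} A sample $z'\sim P_F$ can be coupled with a uniform $x'\in\bits^n$ so that, with probability $1-o(1)$, we have $\Dec(z'+v)=(x',F(x'))$ for all $v$ with $|v|\le nd^{1/2-\gamma}$.
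\end{enumerate}
\end{proposition}

We first note that a close hypothesis predicts $F$ outside any small set.

\begin{lemma}\label{lem:predict}
In the setting of Proposition~\ref{prop:encoding}, let $B\subseteq\bits^n$ have size at most $2^{n/2}$. Let $G_{F,B}$ be the set of $w\in\R^d$ for which there is $x\notin B$ with $\Dec(w+v)=(x,F(x))$ for all $|v|\le1$. If $Q$ is close to $P_F$, then $Q(G_{F,B})\ge0.009$.
\end{lemma}
\begin{proof}
With probability $1-o(1)$, the event in \ref{it:dec} holds and $x'\notin B$. In that case, every point within distance $(n-1)d^{1/2-\gamma}$ of $z'$ lies in $G_{F,B}$. In particular $P_F(G_{F,B})=1-o(1)$, which settles the total variation case. In the Wasserstein case, take an optimal coupling of $w\sim Q$ and $z'$. By Markov's inequality, $|w-z'|\le(n-1)d^{1/2-\gamma}$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
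Suppose that such a learner exists and runs in time $N=\poly(d)$. By Lemma~\ref{lem:barrington}, the functions in Assumption~\ref{ass:prf} have programs of a common length $m=\poly(n)$. Set $d=\lceil(80mn)^{120/\gamma}\rceil$.

We describe a distinguisher with oracle access to $F$. It draws $N$ independent pairs $(x,z)$, queries each $F(x)$, and runs the learner for at most $N$ steps on the points $R_{F(x)}z$. Let $B$ be the set of queried inputs, so that $|B|\le N\le 2^{n/2}$. From the hypothesis, and with no further queries, the distinguisher forms a guess $(x^*,y^*)$ as described below. It accepts if $x^*\notin B$ and $F(x^*)=y^*$, and rejects otherwise.

If $F$ is uniformly random, the acceptance probability is at most $2^{-20}$. Now let $F$ be any function in the PRF family. By \ref{it:sim}, the learner's input is within total variation distance $N2^{-\Omega(n)}=o(1)$ of $N$ samples from $P_F$. So the learner succeeds with probability at least $2/3-o(1)$. Fix $B$ and a successful hypothesis $Q$.

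\medskip\noindent\textbf{Case (a).}
The guess is $\Dec$ applied to one output of the sampler. By Lemma~\ref{lem:predict}, it is accepted with probability at least $0.009-o(1)$.

\medskip\noindent\textbf{Case (b).}
Let $q$ and $p$ be the densities of $Q$ and $\widetilde P_F$, and let $\bar q(w)=\sum_yq(R_yw)$. The distinguisher draws a fresh pair $(x^*,z)$. It picks $y^*=y$ with probability proportional to the evaluator's value at $R_yz$, and arbitrarily if all these values vanish. Since $\bar q$ is invariant under every $R_y$,
\[
\pr[y^*=F(x^*)]\ \ge\ \frac14\int\frac{p\,q}{\bar q}\,,
\]
with the convention $0/0=0$. Let $S$ be the set of $w$ such that $\Dec(w)=(x,F(x))$ for some $x$. By \ref{it:sym}, the sets $R_yS$ are pairwise disjoint. The maps $R_y$ preserve volume, so $\int_S\bar q\le1$. By \ref{it:sim} and \ref{it:dec}, $\widetilde P_F(S)=1-o(1)$. The Cauchy--Schwarz inequality now gives
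\[
\int\frac{p\,q}{\bar q}\ \ge\ \Big(\int_S\sqrt{pq}\Big)^2\ \ge\ \Big(\int_S\min\{p,q\}\Big)^2\ \ge\ \big(1-\dtv(\widetilde P_F,Q)-o(1)\big)^2\ \ge\ 0.009^2 .
\]
As $\pr[x^*\in B]=o(1)$, the guess is accepted with probability at least $2\cdot10^{-5}$.

\medskip
In both cases the overall acceptance probability exceeds $10^{-5}$, while $2^{-20}<10^{-6}$. The distinguisher runs in time $\poly(n)$, which contradicts Assumption~\ref{ass:prf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
We encode parities and follow the standard SQ argument for them~\cite{Kea98,BFJKMR94}. Take $m=n$, with $n$ the largest integer such that $(80n^2)^{120/\gamma}\le d$. Thus $n=d^{\Omega(1)}$. Let $S_1,\dots,S_{20}$ be independent uniform subsets of $[n]$, and let $F_a(x)=\prod_{i\in S_a}x_i$. Each $F_a$ has a program of length $n$, namely $C_{j,b}=b$ for $j\in S_a$ and $C_{j,b}=1$ otherwise.

For a query $\phi$, define $\psi(x,y)=\E[\phi(R_yz)\mid x]$. This function does not depend on $F$. Let $\widehat\psi(I,J)$ be its Fourier coefficients, for $I\subseteq[n]$ and $J\subseteq[20]$, and let $S_J$ be the symmetric difference of the sets $S_a$ with $a\in J$. Then
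\[
\E_{\widetilde P_F}[\phi]=\E_x[\psi(x,F(x))]=\widehat\psi(\emptyset,\emptyset)+\sum_{J\ne\emptyset}\widehat\psi(S_J,J).
\]
For $J\ne\emptyset$, the set $S_J$ is uniform. By the Cauchy--Schwarz inequality and Parseval's identity, the last sum has second moment at most $2^{20-n}$. So its absolute value exceeds $2^{-n/4}$ with probability at most $2^{20-n/2}$. Outside this event, \ref{it:sim} shows that $\widehat\psi(\emptyset,\emptyset)$ is within $2^{-\Omega(n)}$ of $\E_{P_F}[\phi]$. Choose $c$ small enough that this error is at most $2^{-d^c}$ and that $d^c\le n/4$.

Let the oracle answer $\widehat\psi(\emptyset,\emptyset)$ whenever this is valid. Fix the algorithm's randomness, and let $Q$ be its output when all queries receive these default answers. Neither $Q$ nor the queries of this run depend on $F$. By a union bound, the algorithm outputs $Q$ with probability $1-o(1)$ over $F$.

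Let $B$ consist of the all-ones vector. For every $x\notin B$, the value $F(x)$ is uniform, so $\E_F[Q(G_{F,B})]\le2^{-20}$. By Lemma~\ref{lem:predict} and Markov's inequality, $Q$ is close to $P_F$ with probability at most $2^{-20}/0.009<0.001$. Hence the algorithm's success probability is below $2/3$ for some $F$.
\end{proof}

\subsection{Encoding by Quadratic Forms: Proof of Proposition~\ref{prop:encoding}}\label{ssec:encoding}

We first construct a noiseless encoding whose decoder tolerates small perturbations. We analyze the decoder in Section~\ref{sssec:decode} and the simulator in Section~\ref{sssec:sim}. In Section~\ref{sssec:wrap}, we rescale and repeat the encoding to obtain the proposition.

\subsubsection{Construction}

Set
\[
L=80mn,\qquad \kappa=L^2,\qquad \Delta=\kappa^{-22},\qquad A=\kappa^{17}.
\]

\paragraph{Graph}
For each of the $20$ programs, we build a separate directed graph, called a \emph{necklace}. It has \emph{junctions} $v_0,v_1,\dots,v_m$, where $v_m=v_0$. For each $j\in[m]$ and $b\in\bits$, it has a path of $2n$ edges from $v_{j-1}$ to $v_j$, called \emph{route $(j,b)$}. Routes share no interior vertices. The first $n$ edges of a route are \emph{data edges}, and the last $n$ are \emph{guard edges}. The first edge $e$ of route $(j,b)$ has label $C_e=C_{j,b}$, taken from the corresponding program. All other edges have label $C_e=1$. In total there are $L$ edges and at most $L$ vertices.

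\paragraph{Seed}
The seed contains real \emph{control variables} $h_0,h_1,\dots,h_n$ and $u_1,\dots,u_n$. Each edge $e$ is assigned a linear form $\ell_e$ and a grid $\Theta_e$:
\[
\begin{array}{lll}
\ell_e=b\,h_{i(j)}, & \Theta_e=\Delta\Z\cap[\kappa^{-2},\kappa^2], & \text{if $e$ is a data edge of route $(j,b)$;}\\[3pt]
\ell_e=u_s, & \Theta_e=\Delta\Z\cap[-\kappa^2,\kappa^2], & \text{if $e$ is the $s$-th guard edge of its route.}
\end{array}
\]
Note that $|\Theta_e|\le3\kappa^{24}$. The seed also contains a quaternion $X_v$ for each vertex $v$, and a quaternion $W_{e,\theta}$ for each edge $e$ and each $\theta\in\Theta_e$. All real coordinates of the seed $g$ are independent standard Gaussians.

\paragraph{Outputs}
The map $f_C(g)$ lists the numbers $h_0^2$, $(h_0h_i)_{i\in[n]}$ and $(h_0u_s)_{s\in[n]}$. For every edge $e=(v,w)$ and every $\theta\in\Theta_e$, it also lists the quaternion
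\begin{equation}\label{eq:output}
Y_{e,\theta}=Z_e+A\,(\ell_e-\theta h_0)\,W_{e,\theta},\qquad\text{where } Z_e=\overline X_v\,C_e\,X_w .
\end{equation}
Every real output is a homogeneous quadratic polynomial in at most $4+4+3=11$ variables. Its second moment is at most $4+A^2(1+\kappa^4)\le\kappa^{40}$. The output dimension is $d_0\le13L\kappa^{24}\le\kappa^{25}$, and the seed dimension is at most $d_0+4L\le2\kappa^{25}$.

The encoded input is $x=x(g)$, where $x_i=\sign(h_0h_i)$. It is uniform on $\bits^n$. We call route $(j,b)$ \emph{selected} if $b=x_{i(j)}$. The selected routes of a necklace form a cycle.

Let $f_1$ be the map obtained by setting every label to $1$. It does not depend on the programs. For $y\in\bits^{20}$, let $R^0_y$ be the diagonal matrix that multiplies $Y_{e,\theta}$ by $y_a$ whenever $e$ is the first edge of route $(1,+1)$ or $(1,-1)$ in necklace $a$, and fixes all other outputs.

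\subsubsection{Decoding the Selected Routes}\label{sssec:decode}

The decoder $\Dec_0$ receives a possibly perturbed output of $f_C$ and proceeds as follows.
\begin{enumerate}
\item It reads each $x_i$ from the sign of the entry for $h_0h_i$.
\item For each edge $e$ on a selected route, it estimates $t_e=\ell_e/h_0$ by the ratio of the received values of $h_0\ell_e$ and $h_0^2$. Let $\theta_e\in\Theta_e$ be the grid point nearest to this estimate.
\item In necklace $a$, it multiplies the received values of $Y_{e,\theta_e}$ in order around the selected cycle, starting at $v_0$. Let $y_a$ be the sign of the real part of this product.
\end{enumerate}
It returns $(x,y)$, or $\bot$ if a sign or a ratio is undefined. The selected cycle of each necklace contains exactly one edge on which $R_y^0$ acts. Hence $\Dec_0$ and $R^0_y$ satisfy the symmetry property \ref{it:sym}.

\begin{lemma}\label{lem:decode}
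With probability $1-O(1/L)$ over $g$, we have $\Dec_0(f_C(g)+\zeta)=(x,F(x))$ for all $\zeta$ with $\|\zeta\|_\infty\le\kappa^{-27}$.
\end{lemma}
\begin{proof}
Consider the event that $|h_0|$ and all $|h_i|$, $|u_s|$ and $|X_v|$ lie in $[1/\kappa,\kappa]$, and that all $|W_{e,\theta}|\le\kappa$. There are at most $2L$ lower bounds, and each fails with probability at most $1/\kappa$. Each of the $\poly(\kappa)$ upper bounds fails with probability $e^{-\Omega(\kappa^2)}$. So the event has probability $1-O(1/L)$, and we assume that it holds.

Since $|h_0h_i|\ge\kappa^{-2}$, the decoder reads $x$ correctly. Let $e$ be an edge on a selected route. If it is a data edge, then $t_e=|h_{i(j)}/h_0|\in[\kappa^{-2},\kappa^2]$. If it is a guard edge, then $|t_e|\le\kappa^2$. In both cases, $t_e$ is within $\Delta/2$ of $\Theta_e$. The estimate of $t_e$ has error at most
\[
\frac{\kappa^{-27}(1+|t_e|)}{h_0^2-\kappa^{-27}}\le4\kappa^{-23}\le\frac\Delta2 ,
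\]
so $|\theta_e-t_e|\le2\Delta$. The received value $\widehat Y_e$ of $Y_{e,\theta_e}$ therefore satisfies
\[
|\widehat Y_e-Z_e|\le A\cdot2\Delta|h_0|\cdot|W_{e,\theta_e}|+2\kappa^{-27}\le3\kappa^{-3}.
\]
As $|Z_e|\ge\kappa^{-2}$, the unit quaternions $\widehat Y_e/|\widehat Y_e|$ and $Z_e/|Z_e|$ differ by at most $2|\widehat Y_e-Z_e|/|Z_e|\le6/\kappa$. Replacing one factor at a time shows that their products around a selected cycle differ by at most $6L/\kappa<1$.

Write $U_v=X_v/|X_v|$, so that $Z_e/|Z_e|=\overline U_vC_eU_w$. In necklace $a$, the product of these quaternions telescopes to
\[
\overline U_{v_0}\,C_{1,x_{i(1)}}\cdots C_{m,x_{i(m)}}\,U_{v_0}=\overline U_{v_0}\,F_a(x)\,U_{v_0}=F_a(x).
\]
So the real part of the decoder's product has sign $F_a(x)$.
\end{proof}

\subsubsection{Hiding the Unselected Routes}\label{sssec:sim}

\begin{lemma}\label{lem:sim}
The laws of $f_C(g)$ and $R^0_{F(x(g))}f_1(g)$ are at total variation distance $2^{-\Omega(n)}$.
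\end{lemma}

Call the control variables \emph{typical} if $h_0$, all $h_i$ and all $\ell_e-\theta h_0$ are nonzero, and $|u_s|\ge1$ for at least $n/4$ indices $s$. Since $\pr[|u_s|\ge1]>0.3$, they are typical with probability $1-2^{-\Omega(n)}$. For the rest of Section~\ref{sssec:sim}, we condition on typical control variables. This fixes $x$, the selected routes, and the outputs other than the $Y_{e,\theta}$. Define
\[
s_{e,\theta}=A\,|\ell_e-\theta h_0|,\qquad \Lambda_e=\sum_{\theta\in\Theta_e}s_{e,\theta}^{-2},
\]
and call $e$ \emph{noisy} if $\Lambda_e\le1$. We prove the lemma through three claims.

\begin{claim}\label{cl:noisy}
Every unselected route has at least $n/4$ noisy edges.
\end{claim}
\begin{proof}
Suppose first that $|h_0|\ge1/(2\kappa^2)$. On a data edge of an unselected route, $\ell_e/h_0<0$, while $\theta\ge\kappa^{-2}$ for all $\theta\in\Theta_e$. Hence $|\ell_e-\theta h_0|\ge1/(2\kappa^4)$ on all $n$ data edges.

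Suppose next that $|h_0|<1/(2\kappa^2)$. Then $|\theta h_0|\le1/2$ for every grid point. Hence $|\ell_e-\theta h_0|\ge1/2$ on each of the at least $n/4$ guard edges with $|u_s|\ge1$.

In both cases, these edges satisfy $\Lambda_e\le3\kappa^{24}\cdot4\kappa^8/\kappa^{34}\le1$.
\end{proof}

The second claim says that a noisy edge erases a bounded signal with constant probability. For $Z\in\HH$, let $\mu_{e,Z}$ be the law of $(Z+s_{e,\theta}W_{e,\theta})_{\theta\in\Theta_e}$. This is the law of the outputs of $e$ given $Z_e=Z$.

\begin{claim}\label{cl:erasure}
There is an absolute constant $p\in(0,1)$ such that, for every noisy edge $e$ and all $|Z|\le9$,
\[
\mu_{e,Z}=p\,\nu_e+(1-p)\,\nu_{e,Z},
\]
where $\nu_e$ and $\nu_{e,Z}$ are probability measures and $\nu_e$ does not depend on $Z$.
\end{claim}
\begin{proof}
Let $H=\sum_\theta s_{e,\theta}^{-2}\,Y_{e,\theta}$. The density of $\mu_{e,Z}$ with respect to $\mu_{e,0}$ is
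\[
\exp\big(\langle Z,H\rangle-\Lambda_e|Z|^2/2\big).
\]
Under $\mu_{e,0}$, we have $H\sim\cN(0,\Lambda_eI_4)$. By Markov's inequality, the event $|H|\le3$ has probability at least $5/9$. On this event, the density above is at least $\exp(-27-81/2)\ge\exp(-68)$. Let $\nu_e$ be $\mu_{e,0}$ conditioned on this event, and let $p=\exp(-68)/2$. Then $\mu_{e,Z}-p\nu_e$ is a nonnegative measure of mass $1-p$.
\end{proof}

\begin{claim}\label{cl:route}
For any choice of unit quaternions as labels, changing the label of the first edge of one unselected route changes the conditional law of the output by at most $(1-p/4)^{n/10}$ in total variation.
\end{claim}
\begin{proof}
Condition on the entire seed, except for the variables $X_v$ at interior vertices of the route and the variables $W_{e,\theta}$ on its edges. This fixes all outputs off the route, in the same way for both labels. Condition further on the norms $|X_v|$ at the interior vertices. The interior directions $U_v=X_v/|X_v|$ remain independent and uniform. For an edge $e=(v,w)$ of the route, write
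\[
Z_e=|X_v|\,|X_w|\,V_e,\qquad V_e=\overline U_vC_eU_w .
\]

For any edge $e^*$ of the route, the quaternions $(V_e)_{e\ne e^*}$ are independent and uniform, whatever the labels are. Indeed, reveal the edges before $e^*$ in order from the start of the route, and then the edges after $e^*$ in order from its end. Each of these edges involves one interior direction that has not appeared before, so its $V_e$ is uniform given the previous ones.

Call an edge \emph{weak} if it is noisy and both its endpoints have norm at most $3$. A weak edge has $|Z_e|\le9$. By Claim~\ref{cl:erasure}, we may generate its outputs with an independent coin. With probability $p$ the edge is \emph{erased} and we sample from $\nu_e$, and otherwise we sample from $\nu_{e,Z_e}$. Use the same coins for both labels. Fix an outcome of the coins in which some edge $e^*$ is erased. The outputs of the route are then generated from $(V_e)_{e\ne e^*}$ by a procedure that does not involve the labels, so their law is the same for both labels. The total variation distance is therefore at most the probability that no edge is erased.

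It remains to average over the interior norms. By Claim~\ref{cl:noisy}, for $n\ge80$ the route contains at least $(n/4-2)/2\ge n/10$ pairwise vertex-disjoint noisy edges with interior endpoints. These edges are weak independently, each with probability at least $(5/9)^2>1/4$. So no edge is erased with probability at most $(1-p/4)^{n/10}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
We first remove the labels of the selected routes by Kilian's change of variables~\cite{Kil88}. Let $y=F(x)$. In necklace $a$, put
\[
D_j=y_a\,C_{1,x_{i(1)}}\cdots C_{j,x_{i(j)}}\qquad(j\in[m]).
\]
Let $G_v=D_j$ if $v=v_j$ or if $v$ is an interior vertex of route $(j,+1)$ or $(j,-1)$. In particular, $G_{v_0}=D_m=y_a^2=1$. The variables $X'_v=G_vX_v$ are again independent standard Gaussians, and for every edge $e=(v,w)$,
\[
\overline X_v\,C_e\,X_w=\overline{X'_v}\,\big(G_vC_eG_w^{-1}\big)\,X'_w .
\]
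Thus replacing each label $C_e$ by $G_vC_eG_w^{-1}$ preserves the conditional law of the output. After this replacement:
\begin{itemize}
\item every edge that is not first on its route has label $1$;
\item the first edge of the selected route from $v_0$ to $v_1$ has label $C_{1,x_{i(1)}}D_1^{-1}=y_a$;
\item the first edge of every other selected route has label $D_{j-1}C_{j,x_{i(j)}}D_j^{-1}=1$.
\end{itemize}

Now apply Claim~\ref{cl:route} to each of the $20m$ unselected routes in turn. Set its first label to $y_a$ if it starts at $v_0$ in necklace $a$, and to $1$ otherwise. The total change in the law is at most $20m(1-p/4)^{n/10}=2^{-\Omega(n)}$.

In the final labeling, the two edges leaving $v_0$ in necklace $a$ have label $y_a$, and all other edges have label $1$. Since the $W_{e,\theta}$ are symmetric, \eqref{eq:output} shows that the resulting output has the same conditional law as $R^0_yf_1(g)$. Averaging over the control variables proves the lemma.
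\end{proof}

\subsubsection{Completing the Proof of Proposition~\ref{prop:encoding}}\label{sssec:wrap}

The assumption on $d$ says that $d^\gamma\ge\kappa^{60}$. Let $T=\lfloor d/d_0\rfloor\ge d/(2d_0)$. Let $\iota:\R^{d_0}\to\R^d$ map $w$ to $T$ copies of $\kappa^{-20}w$, followed by zeros. Define $P_F$ as the law of
\[
z'=\iota(f_C(g))+\sigma\xi .
\]
The coordinates of $\iota\circ f_C$ have second moments at most $1$, and the seed dimension is at most $2\kappa^{25}\le d^\gamma$. Hence $P_F\in\cQ_d$.

Let $(x,z)=\big(x(g),\ \iota(f_1(g))+\sigma\xi\big)$. Let $R_y$ act as $R^0_y$ on each of the $T$ blocks and as the identity on the remaining coordinates. The decoder $\Dec$ averages the $T$ blocks, multiplies by $\kappa^{20}$, and applies $\Dec_0$. These objects do not depend on $F$, and they can be sampled or computed in time $\poly(d)$.

\medskip\noindent\textbf{Proof of \ref{it:sym}.}
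This is inherited from $\Dec_0$, because averaging is linear.

\medskip\noindent\textbf{Proof of \ref{it:sim}.}
Apply $\iota$ and add $\sigma\xi$ to both vectors in Lemma~\ref{lem:sim}. This does not increase total variation distance. The second vector then has law $\widetilde P_F$, because $\iota R^0_y=R_y\iota$ and $R_y\xi$ is a standard Gaussian for every $y$. If $\sigma>0$, this law is a convolution with a nondegenerate Gaussian, so it has a density.

\medskip\noindent\textbf{Proof of \ref{it:dec}.}
Take $x'=x(g)$. With probability at least $1-2d_0e^{-n^2/2}=1-o(1)$, every coordinate of the block average of $\sigma\xi$ is at most $n/\sqrt T$ in absolute value. By the Cauchy--Schwarz inequality, every coordinate of the block average of $v$ is at most $|v|/\sqrt T$ in absolute value. So for $|v|\le nd^{1/2-\gamma}$, the input to $\Dec_0$ differs from $f_C(g)$ in each coordinate by at most
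\[
\kappa^{20}\cdot\frac{2n\,d^{1/2-\gamma}}{\sqrt T}\ \le\ \kappa^{20}\cdot2n\sqrt{2d_0}\cdot d^{-\gamma}\ \le\ \kappa^{20}\cdot\kappa^{13}\cdot\kappa^{-60}\ =\ \kappa^{-27}.
\]
Here we used $d_0\le\kappa^{25}$ and $2\sqrt2\,n\le L=\kappa^{1/2}$. Lemma~\ref{lem:decode} now gives \ref{it:dec}. \qed

\section{A Linear Exponent Without Noise: Completing the Proof of Theorem~\ref{thm:sq-informal}}\label{sec:linear}

Let $d=2m$ with $m\ge3$. View the seed $g\sim\cN(0,I_d)$ as complex numbers $g_1,\dots,g_m$. For $\omega\in\R/2\pi\Z$, put $g_{m+1}=e^{\mathrm i\omega}g_1$, and let $P_\omega$ be the law of
\[
\Big(|g_j|^2,\ \mathrm{Re}(\bar g_j\,g_{j+1})\Big)_{j\in[m]}\in\R^d .
\]
Each coordinate is a quadratic form in at most four variables. The sign ambiguities in this cycle are of the kind that Saxe~\cite{Sax79} used to prove hardness in distance geometry.

\begin{theorem}[SQ Lower Bound with Linear Exponent]\label{thm:linear}
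Two samples from $P_\omega$ determine $P_\omega$ almost surely. However, no algorithm that makes at most $2^{d/6}/20$ queries to $\mathrm{STAT}(2^{-d/6})$ achieves either of the following for every $\omega$ with probability at least $2/3$:
\begin{enumerate}[label=(\alph*)]
\item output a distribution $Q$ with $\dtv(P_\omega,Q)\le0.99$;
\item output an angle within $0.1$ of $\omega$ or $-\omega$.
\end{enumerate}
\end{theorem}

Let $\alpha_j=\arg g_{j+1}-\arg g_j$. The vector $\alpha$ is independent of the moduli $|g_j|$, and is uniform on $(\R/2\pi\Z)^m$ conditioned on $\sum_j\alpha_j=\omega$. A sample carries the same information as the moduli together with the numbers $\cos\alpha_j$. The next lemma shows that the expectation of any single query hardly varies with $\omega$.

\begin{lemma}\label{lem:variance}
For every query $\phi$, the function $G(\omega)=\E_{P_\omega}[\phi]$ has variance at most $2^{1-m}$ under uniform $\omega$.
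\end{lemma}
\begin{proof}
Let $\psi(\alpha)$ be the average of $\phi$ over the moduli, defined for all $\alpha\in(\R/2\pi\Z)^m$. Then $|\psi|\le1$, and $G(\omega)=\E[\psi(\alpha)\mid\sum_j\alpha_j=\omega]$ for uniform $\alpha$. Hence the Fourier coefficients satisfy $\widehat G(k)=\widehat\psi(k,\dots,k)$ for all $k\in\Z$. The function $\psi$ is even in each coordinate separately. So for each $k\ge1$, the $2^m$ coefficients $\widehat\psi(\pm k,\dots,\pm k)$ are equal. By Parseval's identity,
\[
\Var[G]=2\sum_{k\ge1}|\widehat\psi(k,\dots,k)|^2\le2\cdot2^{-m}\,\E[\psi^2]\le2^{1-m}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
A point $z\in\R^d$ determines the list $\mathcal L(z)$ of the at most $2^m$ angles $\sum_j\pm\arccos(\cos\alpha_j)$. We let the list be empty if the cosines cannot be read from $z$. For $z\sim P_\omega$, the list contains $\pm\omega$. Each other entry equals $\omega-2\sum_{j\in J}\alpha_j$ for a nonempty proper subset $J\subset[m]$, and is therefore uniformly distributed. So the lists of two independent samples almost surely intersect in exactly $\{\pm\omega\}$. Conjugating the seed shows that $P_\omega=P_{-\omega}$, which proves the first assertion.

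For the lower bound, draw $\omega$ uniformly, and let the oracle answer $\widehat G(0)$ whenever this is valid. By Lemma~\ref{lem:variance} and Chebyshev's inequality, this answer is invalid for a fixed query with probability at most $2^{1-m}\cdot2^{d/3}=2^{1-d/6}$. Fix the algorithm's randomness. By a union bound, with probability at least $0.9$ it receives only default answers, and hence returns a fixed output that does not depend on $\omega$.

A fixed angle satisfies (b) with probability at most $0.4/(2\pi)<0.1$. A fixed distribution $Q$ satisfies (a) only if $\pr_{z\sim Q}[\omega\in\mathcal L(z)]\ge0.01$. This holds for at most $100\cdot2^m$ values of $\omega$, a set of measure zero. In both cases, the average success probability is at most $0.2$.
\end{proof}

\appendix

\section{Omitted Proof from Section~\ref{sec:prelim}}\label{app:barrington}

\begin{proof}[Proof of Lemma~\ref{lem:barrington}]
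Identify $-1$ with true and $1$ with false. For now, allow each instruction to read an arbitrary input bit. We can multiply the value of a program by a constant unit quaternion, on either side, by changing its first or last instruction. We can invert the value by reversing the program and inverting every entry. Neither operation changes the length.

Let $q$ be a unit quaternion with real part zero, so that $q^2=-1$. Say that a program \emph{$q$-represents} a formula if its value lies in $\{\pm1\}$ when the formula is false and in $\{\pm q\}$ when it is true. Any two such quaternions $q,q'$ satisfy $q'=uqu^{-1}$ for some unit quaternion $u$. So a $q$-representation gives a $q'$-representation of the same length.

A variable is represented by one instruction. Multiplying by $q$ exchanges $\{\pm1\}$ and $\{\pm q\}$, which implements NOT. For AND, let $\mathbf i,\mathbf j,\mathbf k$ be the standard imaginary units, and take $a=\mathbf i$ and $b=(\mathbf i+\mathbf j)/\sqrt2$. Then
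\[
aba^{-1}b^{-1}=(ab)^2=\Big(\frac{-1+\mathbf k}{\sqrt2}\Big)^2=-\mathbf k .
\]
Take an $a$-representation of the first subformula and a $b$-representation of the second, and form their commutator by concatenation. Its value is $1$ if either subformula is false, and $-\mathbf k$ if both are true. OR follows from De Morgan's law. By induction, a formula of depth $D$ has a representation of length at most $4^D$.

Running this program twice squares its value, which gives $1$ on false inputs and $-1$ on true inputs. Finally, replace each instruction by a block of $n$ instructions that read $x_1,\dots,x_n$, where those reading the other bits have both entries equal to $1$. This gives the required reading order and length at most $2n4^D$. Further identity instructions extend the length to any larger $m$.
\end{proof}

\end{document}
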